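\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Optimal Mechanisms for Large Data Sharing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study markets in which every agent both buys and sells data. Valuations over sets of datasets are private and bounded, sharing costs are private and additive, and the intermediary has no prior. We propose the \emph{thinned-VCG} mechanism, which marks up costs, deletes sellers at random, and occasionally withholds data. For arbitrary bounded valuations it is exactly budget balanced, and it is dominant-strategy truthful and individually rational in expectation over its own coins. We then determine how much welfare such mechanisms can guarantee in large markets, where the first best is large compared with the total value of any one dataset. If complementarities involve at most $k$ datasets and the first best has benefit-cost ratio $\rho$, the optimal worst-case fraction of the first best is $(1-r)^k/(1+kr)$, where $r>0$ solves $k\rho r^2=1+(k-1)r$. For submodular valuations this is $(\sqrt\rho-1)/(\sqrt\rho+1)$. Thinned-VCG comes arbitrarily close to this fraction without knowing $k$ or $\rho$. The same fraction is optimal in large combinatorial double auctions with bounded values, single-item sellers and free disposal.
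\end{abstract}

\section{Introduction}

An organization that trains models often needs data that someone else already holds. Sharing benefits the recipient and imposes a privacy or communication cost on the owner, and only the parties know the size of either. A market for sharing should elicit this information in dominant strategies, leave nobody worse off, and run without a subsidy. Since a dataset rarely has a price history, it should also work without a prior.

Take a consortium of manufacturers that exchange sensor logs to predict equipment failures. Each member wants some of the others' logs, and some logs are useful only in combination. Each log is also one of a kind, so its owner keeps some monopoly power however large the consortium becomes. The usual large-market arguments for double auctions need many units of the same good and do not apply.

\citet{RJ} suggested that a special feature of data could help: an intermediary can change the quality of what one agent receives without affecting anyone else. Their mixed-VCG mechanism keeps the efficient sharing graph and settles the budget imbalance of the Vickrey-Clarke-Groves (VCG) mechanism in this ``data money.'' Two difficulties remain. A deficit must be paid by improving data, which is costly unless enough was withheld in advance. Also, the distortion is calibrated to reported utilities, so it replaces a payment exactly only when the report is true. An agent who is owed data can gain by understating what data is worth to her. We work in their model, allow only downward distortion, and ask how much welfare can be guaranteed.

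Our first problem is to construct a mechanism. We assume values in $[0,1]$, additive costs and risk-neutral agents. Consider VCG with costs multiplied by a markup $\alpha$, after each seller has been deleted with probability $1/\alpha$. We show that, as $\alpha$ varies, the budget surplus of this rule is governed by the derivative of the buyers' total utility. Consequently a large family of lotteries over $\alpha$ runs no deficit on any profile, whatever the valuations. A good lottery depends on the reports, and this is where distortion enters. Each agent faces a lottery computed without her own report. These lotteries differ slightly, and we reconcile them by letting sellers release a little more than buyers receive. The resulting mechanism, thinned-VCG, is truthful and individually rational in expectation over its coins, and its payments always sum to zero (Theorem~\ref{thm:main}).

Our second problem is to find the best possible guarantee. Suppose that complementarities involve at most $k$ datasets, and that the first best creates value $V$ at cost $C=V/\rho$. Define
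\begin{equation}\label{eq:Gamma}
\Gamma_k(\rho)=\frac{(1-r)^k}{1+kr},\qquad\text{where } r\in(0,1) \text{ solves } k\rho r^2=1+(k-1)r .
\end{equation}
Thinned-VCG obtains nearly a $\Gamma_k(\rho)$ fraction of the first best, provided the first best is large compared with the total value of any one dataset (Theorem~\ref{thm:upper}). No truthful, individually rational mechanism without a deficit guarantees more (Theorem~\ref{thm:lower}). For submodular valuations the optimal guarantee is thus $(\sqrt V-\sqrt C)^2$, against a first best of $V-C$. For fixed $k$ the relative loss is asymptotic to $2\sqrt{k/\rho}$ as $\rho\to\infty$. For fixed $\rho$ the guarantee decays exponentially in $k$. If a single dataset may dominate the market, no positive fraction can be guaranteed (Proposition~\ref{prop:dominant}).

The method extends to queries and to ordinary rival goods. For combinatorial double auctions with values in $[0,1]$, single-item sellers and free disposal, it approaches the same optimal fraction once the first-best gains from trade are large compared with $\log\log N$, where $N$ is the number of traders. Every item may be unique.

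Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:mech} presents the mechanism, and Section~\ref{sec:frontier} proves that its guarantee is optimal. Section~\ref{sec:ext} gives the extensions and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:lit}

We review three areas: data markets, budget-balanced trade, and the techniques on which we build.

\underline{Data markets:} \citet{ADS} design a marketplace with separate buyers and sellers and no sharing costs. \citet{HPY} give a truthful mechanism for exchanging data one for one without money. Our model, with money, private types and agents on both sides, is that of \citet{RJ}. We also take from them the idea of isolated distortion, but we use none of their results.

\underline{Budget-balanced trade:} Full efficiency is unattainable even with one buyer and one seller \citep{MS}, and the loss becomes severe when many parties must agree \citep{MP}. With known independent priors, Bayesian mechanisms obtain a constant fraction of the gains from bilateral trade \citep{DMSW}. \citet{BCWWX} obtain the tight fraction $1/2$ in multidimensional markets with additive values and costs and downward-closed constraints. Their analysis also thins the set of traders at random. In dominant strategies, no constant fraction is possible in bilateral trade \citep{BNS}. Without any information on priors, even welfare cannot be approximated in general \citep{DFLLR}.

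Positive prior-free results therefore concern large markets. \citet{McAfee} treats one homogeneous good, and \citet{GGP} extend his trade reduction to single-valued traders. The closest multidimensional result is that of \citet{SHA}, who approach the first best when valuations are gross substitutes and many units of every good are traded. We know of no earlier prior-free guarantee for general combinatorial valuations over unique goods, nor of an earlier determination of the fraction \eqref{eq:Gamma}.

\underline{Techniques:} Marked-up VCG rules are affine maximizers \citep{Roberts}, and lotteries over affine maximizers have been used to raise revenue \citep{LS}. We differentiate in the deletion rate using the formula of \citet{Russo}. The markup is selected by the exponential mechanism of \citet{MT}, which by itself is only approximately truthful. \citet{NST} make it exactly truthful by adding a punishment. Our correction is closer in spirit to leave-one-out cross-checking \citep{HH} and to discarding resources for the sake of incentives \citep{CGG}. Giving the surplus to an agent whose report is ignored is a standard device \citep{GL,NS}.

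\section{Sharing with Private Types: Thinned-VCG Mechanism}\label{sec:mech}

We state the model, construct the mechanism, and then bound its welfare.

\subsection{Model}

There are $N\ge2$ agents, each owning one dataset. Agent $j$ has a private type $\theta_j=(U_j,c_j)$.

\begin{assumption}[Bounded Values and Additive Costs]
The valuation $U_j$ is a monotone function from sets of other agents to $[0,1]$, with $U_j(\emptyset)=0$. Releasing her data to agent $l$ costs $j$ an amount $c_j(l)\ge0$, and these costs add up. We write $c(S,j)=\sum_{i\in S}c_i(j)$.
\end{assumption}

\begin{assumption}[Isolated Downward Distortion]
An outcome consists of a directed graph $G$ of released data, a subgraph $\hat G\subseteq G$ of delivered data, and payments $t_j$ to the intermediary. Agents are risk neutral, and the utility of agent $j$ is
\[
U_j\big(\{i:(i,j)\in\hat G\}\big)-\sum_{l:(j,l)\in G}c_j(l)-t_j .
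\]
\end{assumption}

A mechanism maps reported types measurably to a lottery over outcomes. It is \emph{truthful} if, whatever the others report, a true report maximizes an agent's expected utility. It is \emph{individually rational} if this expected utility is always nonnegative. It is \emph{budget balanced} if $\sum_jt_j=0$ always, and it has \emph{no deficit} if $\E\sum_jt_j\ge0$ on every profile. These expectations are over the mechanism's coins only.

Social welfare $\SW$ is the expected delivered value minus the expected cost of release. For $\alpha\ge1$ and $q\in[0,1]$, let $Q$ contain each agent independently with probability $q$, and put
\[
B(\alpha,q)=\sum_j\E\max_{S\subseteq Q\setminus\{j\}}\big[U_j(S)-\alpha\,c(S,j)\big].
\]
The first-best welfare is $\OPT=B(1,1)$.

\begin{definition}[Largest Dataset]
The largest total value that one dataset can have is
\[
D=\max_i\sum_{j\ne i}\max_S\big[U_j(S)-U_j(S\setminus\{i\})\big].
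\]
\end{definition}

The quantity $D$ is small compared with $N$ if each dataset matters to few agents, or matters little to most of them. The mechanism is not given a bound on $D$.

\subsection{Thinned-VCG mechanism}

Fix $\eps\in(0,1/20]$ and set
\[
\lambda=e^{-2\eps},\qquad b=\lambda^{-4}=e^{8\eps},\qquad \phi=N^{-3},\qquad \ell=\ln\frac{5\ln N}{\eps}.
\]
The small entry fee $\phi$ ensures that trade stops at a finite markup.

\begin{definition}[Marked-up Rule]
Fix a markup $\alpha\ge1$ and a set $Q$ of available sellers. Let $K_j(S)=c(S,j)+\phi\,\mathbf 1\{S\neq\emptyset\}$ and
\[
W_j(\alpha,Q)=\max_{S\subseteq Q\setminus\{j\}}\big[U_j(S)-\alpha K_j(S)\big],\qquad W=\sum_jW_j .
\]
Let $S_j$ be the first maximizer in a fixed order. As a buyer, agent $j$ receives $S_j$ and pays $P_j=\alpha K_j(S_j)$. As a seller, agent $i$ releases her data to every $j$ with $i\in S_j$ and is paid
\[
R_i=\sum_{j:\,i\in S_j}c_i(j)+\frac{W(\alpha,Q)-W(\alpha,Q\setminus\{i\})}{\alpha}.
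\]
We write $K=\sum_jK_j(S_j)$ and $R=\sum_iR_i$.
\end{definition}

\begin{lemma}\label{lem:rule}
In a marked-up rule, a true report maximizes an agent's payoff as a buyer and also her payoff as a seller. Both payoffs are then nonnegative.
\end{lemma}

\begin{proof}
As a buyer, agent $i$ gets her preferred set at prices that do not depend on her report, and the empty set is free. Suppose that her report leads to the sets $\hat S_j$. Her payoff as a seller is
\[
\frac1\alpha\sum_{j\neq i}\Big[U_j(\hat S_j)-\alpha K_j(\hat S_j)-W_j(\alpha,Q\setminus\{i\})\Big],
\]
where $K_j$ is evaluated at her true costs. The last term does not depend on her report. A true report maximizes every summand and makes it equal to $W_j(\alpha,Q)-W_j(\alpha,Q\setminus\{i\})\ge0$.
\end{proof}

We move the markup and the retention rate together. For $\tau$ in the interval $I=[-2\ln N,\,3\ln N]$, let
\[
\alpha_\tau=b(1+e^\tau),\qquad q_\tau=\frac{e^\tau}{1+e^\tau}=1-\frac b{\alpha_\tau}.
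\]
Let $\E_\tau$ denote expectation for the rule with markup $\alpha_\tau$, when $Q$ contains each agent independently with probability $q_\tau$. Define
\[
f(\tau)=\E_\tau W,\qquad \Delta=1+D+\sqrt{\OPT},\qquad \pi(\tau)=\frac{e^{\eps f(\tau)/\Delta}}{\int_Ie^{\eps f(s)/\Delta}\,ds}.
\]
The next lemma says that under $\pi$ the buyers' payments cover the sellers' receipts, with a factor $b$ to spare.

\begin{lemma}[Budget]\label{lem:budget}
On every profile, $\int_I\pi(\tau)\,\E_\tau[\alpha_\tau K-bR]\,d\tau\ge0$.
\end{lemma}

\begin{proof}
Let $\overline W(\alpha,q)=\sum_Qq^{|Q|}(1-q)^{N-|Q|}W(\alpha,Q)$. Each $W(\cdot,Q)$ is a maximum of finitely many affine functions, and its derivative is $-K$ except at finitely many points. Hence $\partial_\alpha\overline W=-\E K$ outside a finite set of markups. Differentiating in each agent's retention probability and summing gives Russo's formula,
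\[
q\,\partial_q\overline W=\E\sum_i\big[W(\alpha,Q)-W(\alpha,Q\setminus\{i\})\big].
\]
Since the total cost is at most $K$, we get $\E R\le\E K+(q/\alpha)\,\partial_q\overline W$. Along the path, $d\alpha_\tau/d\tau=\alpha_\tau-b$ and $dq_\tau/d\tau=bq_\tau/\alpha_\tau$. So for all but finitely many $\tau$,
\[
\E_\tau[\alpha_\tau K-bR]\ \ge\ -(\alpha_\tau-b)\,\partial_\alpha\overline W-\frac{bq_\tau}{\alpha_\tau}\,\partial_q\overline W\ =\ -\frac{df}{d\tau}.
\]
The function $f$ is continuous and piecewise smooth. At the right end of $I$ we have $\alpha_\tau\phi>1$, so $f=0$ there. Therefore
\[
\int_I e^{\eps f/\Delta}\Big(-\frac{df}{d\tau}\Big)d\tau=\frac\Delta\eps\Big(e^{\eps f(-2\ln N)/\Delta}-1\Big)\ge0 .\qedhere
\]
\end{proof}

The \emph{null type} has valuation $0$ and all costs equal to $1$. A null agent neither buys nor sells in a marked-up rule. A superscript $-i$ marks a quantity computed after the type of agent $i$ has been replaced by the null type. Such a quantity does not depend on the report of $i$.

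\begin{lemma}[Stability]\label{lem:stable}
On every profile and for every $i$, we have $0\le B-B^{-i}\le D+1$, $\Delta^{-i}\le\Delta$, and $\lambda\pi\le\pi^{-i}\le\pi/\lambda$ on $I$.
\end{lemma}

\begin{proof}
Making $i$ null has the same effect on $W$ as deleting her in both roles. Her own term $W_i$ is at most $1$. Dropping her dataset from the other agents' sets loses at most $D$ in value and raises no cost. So $W-W^{-i}\in[0,D+1]$, with or without the fee. The same bounds follow for $f$, $B$ and $\OPT$. Also $D-D^{-i}\in[0,1]$, and hence $\Delta^{-i}\le\Delta$.

Write $x=\sqrt{\OPT}$ and $y=\sqrt{\OPT^{-i}}$. Then $f^{-i}\le y^2$, $y\le\Delta^{-i}$, $\Delta-\Delta^{-i}\le1+x-y$, and $y(x-y)\le x^2-y^2\le D+1$. It follows that
\[
0\le f^{-i}\Big(\frac1{\Delta^{-i}}-\frac1\Delta\Big)\le\frac{y(1+x-y)}{\Delta}\le\frac{y+D+1}{\Delta}\le1 .
\]
Together with $0\le(f-f^{-i})/\Delta\le1$, this gives $|f/\Delta-f^{-i}/\Delta^{-i}|\le1$. The numerators of $\pi$ and $\pi^{-i}$ thus differ by a factor of at most $e^\eps$, and so do their integrals.
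\end{proof}

\begin{definition}[Thinned-VCG]
The intermediary collects the reports and replaces that of agent $N$, the \emph{treasurer}, by the null type. Using the resulting profile, it takes the following steps.
\begin{enumerate}
\item Draw $\tau$ from $\pi$, draw $Q$ with retention rate $q_\tau$, and compute the sets $S_j$ of the marked-up rule $(\alpha_\tau,Q)$.
\item Draw one number $u$ uniformly from $[0,1]$. Seller $i$ releases her data as the rule prescribes if $u\le\lambda\,\pi^{-i}(\tau)/\pi(\tau)$, and otherwise releases nothing. Buyer $j$ is delivered $S_j$ if $u\le\lambda^3\,\pi^{-j}(\tau)/\pi(\tau)$, and otherwise receives nothing.
\item Charge each agent $i<N$ the amount
\[
t_i=\int_I\pi^{-i}(\tau)\,\E_\tau\big[\lambda^3P_i-\lambda R_i\big]\,d\tau,
\]
and set $t_N=-\sum_{i<N}t_i$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:stable}, the sellers' thresholds in step 2 lie in $[\lambda^2,1]$ and the buyers' thresholds lie in $[\lambda^4,\lambda^2]$. Everything that is delivered has therefore been released. A buyer's data is withheld with probability at most $1-\lambda^4\le8\eps$.

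\begin{theorem}\label{thm:main}
For arbitrary monotone valuations in $[0,1]$ and additive costs, thinned-VCG is truthful, individually rational and budget balanced. On every profile and for every $\alpha\ge1$,
\begin{equation}\label{eq:main}
\SW\ \ge\ e^{-8\eps}\,B\Big(e^{9\eps}\alpha,\ 1-\frac1\alpha\Big)-\frac{2\ell}{\eps}\big(1+D+\sqrt{\OPT}\big).
\end{equation}
\end{theorem}

\begin{proof}
Until the last paragraph, all quantities refer to the profile in which the treasurer is null.

\emph{Incentives.} The factor $\pi(\tau)$ cancels between steps 1 and 2. Whatever she reports, the expected utility of agent $i<N$ is therefore
\[
\int_I\pi^{-i}(\tau)\,\E_\tau\big[\lambda^3\cdot(\text{her payoff as a buyer})+\lambda\cdot(\text{her payoff as a seller})\big]\,d\tau ,
\]
where the payoffs are those of the marked-up rule. Neither $\pi^{-i}$ nor the law of $Q$ given $\tau$ depends on her report. Lemma~\ref{lem:rule} gives truthfulness and individual rationality.

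\emph{Budget.} The payments sum to zero by definition. Since $P_i,R_i\ge0$, Lemmas~\ref{lem:stable} and~\ref{lem:budget} give
\[
\sum_{i<N}t_i\ \ge\ \int_I\pi\,\E_\tau\big[\lambda^4\alpha_\tau K-R\big]\,d\tau\ =\ \lambda^4\int_I\pi\,\E_\tau\big[\alpha_\tau K-bR\big]\,d\tau\ \ge\ 0 .
\]
The treasurer thus receives a nonnegative amount. She does not trade and her report is ignored, so the mechanism is truthful and individually rational for her too.

\emph{Welfare.} Each seller's cost is at most $R_i$, and $\sum_jU_j(S_j)=W+\alpha_\tau K$. The same two lemmas give
\[
\SW\ \ge\ \int_I\pi\,\E_\tau\big[\lambda^4(W+\alpha_\tau K)-R\big]\,d\tau\ \ge\ \lambda^4\int_I\pi f\,d\tau .
\]
Let $J\subseteq I$ be an interval of length $\eps$. The entropy of a density on $I$ is at most $\ln|I|$, so
\[
\frac\eps\Delta\int_I\pi f=\ln\int_Ie^{\eps f/\Delta}+\int_I\pi\ln\pi\ \ge\ \frac\eps\Delta\min_Jf+\ln\eps-\ln|I| .
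\]
As $|I|=5\ln N$, this says that $\int_I\pi f\ge\min_Jf-\ell\Delta/\eps$.

Suppose first that $1+N^{-2}\le\alpha\le N^2$, and take $J=[\ln(\alpha-1),\,\ln(\alpha-1)+\eps]$. On $J$ we have $q_\tau\ge1-1/\alpha$ and $\alpha_\tau\le e^{9\eps}\alpha$. The marked-up fees total at most $Ne^{9\eps}N^2\phi\le2$. Since $B$ is nonincreasing in the markup and nondecreasing in the retention rate,
\[
\min_Jf\ge B(e^{9\eps}\alpha,1-1/\alpha)-2 .
\]
If $\alpha>N^2$, replacing $\alpha$ by $N^2$ lowers this value of $B$ by at most $1$. Indeed, the markup falls, some seller is deleted with probability at most $1/N$, and the total value is at most $N$. If $\alpha<1+N^{-2}$, then $Q$ is nonempty with probability at most $1/N$. In that case $B\le1$, and \eqref{eq:main} holds because $\SW\ge0$.

Finally, by Lemma~\ref{lem:stable}, making the treasurer null lowers $B$ by at most $D+1$ and does not raise $\Delta$. In terms of the original profile, the additive losses total at most $\ell\Delta/\eps+D+4\le2\ell\Delta/\eps$.
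\end{proof}

\begin{remark}
The intermediary may instead collect $P_j$ only when it delivers and pay $R_i$ only when data is released, with the treasurer absorbing the difference. Expected utilities are unchanged. Every truthful agent other than the treasurer then has nonnegative utility in every realization.
\end{remark}

\section{Bounded Complementarity: The Optimal Guarantee}\label{sec:frontier}

Theorem~\ref{thm:main} measures performance by the value that survives random deletion of sellers. We now turn this into a fraction of the first best and show that the fraction is optimal.

\subsection{Model}

\begin{definition}[Complementarity at Most $k$]
A \emph{clause} is a family of pairwise disjoint bundles $e$, each of at most $k$ datasets and each with a weight $w_e\ge0$. Its value on a set $S$ is the total weight of the bundles contained in $S$. A valuation has \emph{complementarity at most $k$} if it is a maximum of finitely many clauses.
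\end{definition}

The case $k=1$ is the class XOS, which contains all monotone submodular valuations \citep{LLN}. Every valuation in our model has complementarity at most $N-1$. The definition is the hierarchy of \citet{FFILS} with the bundles of a clause required to be disjoint.

When $\OPT>0$, fix a first-best graph, let $V$ be its total value and $C$ its total cost, and call $\rho=V/C$ its \emph{benefit-cost ratio}. For $1<\rho<\infty$, the quadratic in \eqref{eq:Gamma} has exactly one root $r\in(0,1)$. Substituting $\rho=(1+(k-1)r)/(kr^2)$ shows that
\begin{equation}\label{eq:Gamma2}
(1-r)^k\,(\rho-1/r)=\Gamma_k(\rho)\,(\rho-1).
\end{equation}
We set $\Gamma_k(\infty)=1$.

\subsection{Guarantee of thinned-VCG}

\begin{theorem}\label{thm:upper}
On every profile with $\OPT>0$ whose valuations have complementarity at most $k$, thinned-VCG obtains
\[
\SW\ \ge\ \big(\Gamma_k(\rho)-21\eps\big)\OPT-\frac{2(D+1)\ell^2}{\eps^3}.
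\]
\end{theorem}

For fixed $\eps$, the last term is negligible once $\OPT$ is large compared with $(D+1)(\log\log N)^2$. This is what we mean by a large market.

\begin{proof}
Fix a markup $a\ge1$ and a retention rate $q$. For each buyer $j$, take a clause that attains her value on her first-best set, and keep only the bundles contained in that set. Let her buy those bundles $e$ that lie in $Q$ and satisfy $w_e\ge a\,c(e,j)$. The bundles are disjoint, and each lies in $Q$ with probability at least $q^k$. Hence
\[
B(a,q)\ \ge\ q^k\sum_j\sum_e\big(w_e-a\,c(e,j)\big)^+\ \ge\ q^k(V-aC).
\]
If $C>0$, take $\alpha=1/r$, $q=1-r$ and $a=e^{9\eps}\alpha$. By \eqref{eq:Gamma2}, $q^k(V-\alpha C)=\Gamma_k(\rho)\OPT>0$. In particular $\alpha C<V$, so $q^k\alpha C\le(\alpha-1)C\le\OPT$. Since $e^{9\eps}-1\le12\eps$,
\[
B(e^{9\eps}\alpha,1-1/\alpha)\ge\big(\Gamma_k(\rho)-12\eps\big)\OPT .
\]
If $C=0$, the same bound holds for large $\alpha$. In both cases the first term of \eqref{eq:main} is at least $(\Gamma_k(\rho)-20\eps)\OPT$. To finish, use $2\ell\sqrt{\OPT}/\eps\le\eps\OPT+\ell^2/\eps^3$ and $2\ell/\eps\le\ell^2/\eps^3$.
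\end{proof}

\subsection{Impossibility of a better guarantee}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$, $\rho\in(1,\infty)$ and $\delta>0$. There are $\gamma>0$ and $N_0$ such that the following holds for all $N\ge N_0$. For every truthful, individually rational mechanism with no deficit, there is a profile with complementarity at most $k$, with $D\le1$, $\OPT\ge\gamma N$ and $|V/C-\rho|\le\delta$, on which
\[
\SW\le\big(\Gamma_k(\rho)+\delta\big)\OPT .
\]
For $k=1$ the valuations in this profile are additive.
\end{theorem}

\begin{proof}
We split the market into independent clusters of one buyer and $k$ sellers. We choose their types so that every trade with positive cost loses money once information rents are paid, while trades with zero cost raise almost nothing.

\emph{Step 1: a measure on cost-to-value ratios.} For $z\in\mathbb R_+^k$ write $|z|=\sum_iz_i$, and let $O=\{z:|z|<1\}$. Fix $\beta\in(0,1)$. There is a measure $\nu$ on $O$ with
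\[
\nu([0,w])=(1-\beta|w|)^{-2}=\sum_{n\ge0}(n+1)\beta^n|w|^n\qquad(w\in O).
\]
Indeed, the series is a nonnegative combination of monomials $\prod_iw_i^{m_i}$. Each monomial is the distribution function of a product measure, whose $i$th factor has density $m_iz_i^{m_i-1}$ if $m_i\ge1$ and is a unit mass at $0$ if $m_i=0$. Note that $\nu(\{0\})=1$.

For measurable $Y\ge0$ vanishing outside $O$, write $\nu(Y)=\int Y\,d\nu$ and define
\[
A(Y)=\int\!\!\int_0^1Y(z/s)\,ds\,d\nu(z),
\]
\[
M(Y)=\int\Big[|z|\,Y(z)+\sum_i\int_{z_i}^\infty Y(s,z_{-i})\,ds\Big]d\nu(z).
\]
We claim that
\begin{equation}\label{eq:dual}
\nu(Y)=A(Y)+\beta M(Y).
\end{equation}
If $Y$ is the indicator of a box $[0,w]$ with $w\in O$, then $A(Y)=\int_0^1(1-\beta s|w|)^{-2}ds=(1-\beta|w|)^{-1}$ and $M(Y)=|w|\,(1-\beta|w|)^{-2}$. So \eqref{eq:dual} holds for boxes. Both sides of \eqref{eq:dual} are integrals against measures on $O$. The boxes are closed under intersection, generate the Borel sets, and countably many of them cover $O$. The claim follows.

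The product measure of a monomial of degree $n$ gives the set $\{|z|\le s\}$ mass $s^n\prod_im_i!/n!$, by Dirichlet's integral. There are $\binom{n+k-1}{n}$ such monomials, so
\[
\nu(|z|\le s)=\sum_{n\ge0}(n+1)\binom{n+k-1}{n}(\beta s)^n=\frac{d}{ds}\,\frac{s}{(1-\beta s)^k}.
\]
Let $r$ be as in \eqref{eq:Gamma} and let $\Sigma=\{z:|z|\le r\}$. The last formula and an integration by parts give
\[
V_\beta:=\nu(\Sigma)=\frac{1+(k-1)\beta r}{(1-\beta r)^{k+1}},\qquad C_\beta:=\int_\Sigma|z|\,d\nu=\frac{k\beta r^2}{(1-\beta r)^{k+1}} .
\]
As $\beta\to1$, we have $V_\beta/C_\beta\to\rho$ and $V_\beta-C_\beta\to(1+kr)/(1-r)^k=1/\Gamma_k(\rho)$.

\emph{Step 2: a random market.} Form $\lfloor N/(k+1)\rfloor$ disjoint clusters and fix $L>0$. In each cluster, independently, draw $v\in[e^{-L},1]$ with density $v^{-2}/Z$, where $Z=e^L-1$. Draw $z$ independently from $\nu$ restricted to $\Sigma$ and normalized. The buyer has value $v$ for any set containing all $k$ of her sellers, and value $0$ otherwise. Her $i$th seller has cost $c_i=vz_i$ for releasing data to her. All other values and costs are zero.

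Every such profile has complementarity at most $k$ and $D\le1$. Every cluster trades in the first best and contributes at least $(1-r)e^{-L}$, so $\OPT\ge\gamma N$ for a suitable $\gamma$. With $\kappa=L/(ZV_\beta)$, we have $\E v=\kappa V_\beta$ and $\E|c|=\kappa C_\beta$.

\emph{Step 3: information rents.} Fix a mechanism as in the theorem. Choose a cluster uniformly, let it report an arbitrary $(v,c)\in[0,1]\times\mathbb R_+^k$, and draw the other clusters at random. Let $y(v,c)$ be the probability that its buyer is delivered all $k$ datasets. Each of its sellers releases to the buyer with probability at least $y(v,c)$, so the cluster contributes at most $(v-|c|)\,y(v,c)$ to welfare.

Truthfulness and individual rationality survive the averaging over clusters. By the envelope formula \citep{Myerson}, the buyer's utility is at least $\int_0^vy(s,c)\,ds$, and the utility of seller $i$ is at least $\int_{c_i}^\infty y(v,s,c_{-i})\,ds$. With no deficit, the utilities of all agents sum to at most $\SW$. Agents outside the clusters have nonnegative utility. Therefore
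\begin{equation}\label{eq:rents}
\E\Big[v\,y(v,c)-\int_0^vy(s,c)\,ds-|c|\,y(v,c)-\sum_i\int_{c_i}^\infty y(v,s,c_{-i})\,ds\Big]\ge0 .
\end{equation}
Define
\[
Y(z)=\mathbf 1_\Sigma(z)\,\frac1L\int_{e^{-L}}^1y(v,vz)\,\frac{dv}v\ \in[0,1].
\]
Because $\Sigma$ is closed downward, the integrands of $A(Y)$ and $M(Y)$ vanish for $z\notin\Sigma$. The first term of \eqref{eq:rents} has expectation $\kappa\,\nu(Y)$. The last two terms subtract at least $\kappa M(Y)$. For the second term, write $\int_0^vy(s,vz)\,ds=v\int_0^1y(sv,vz)\,ds$. For each $s\in(0,1]$, substituting $v'=sv$ gives
\[
\int_{e^{-L}}^1y(sv,vz)\,\frac{dv}v=\int_{se^{-L}}^{s}y(v',v'z/s)\,\frac{dv'}{v'}\ \ge\ L\,Y(z/s)-\ln\frac1s .
\]
Since $\int_0^1\ln(1/s)\,ds=1$, the second term subtracts at least $\kappa\,(A(Y)-V_\beta/L)$. Thus $\nu(Y)-A(Y)-M(Y)\ge-V_\beta/L$, and \eqref{eq:dual} yields
\[
\int|z|\,Y\,d\nu\ \le\ M(Y)\ \le\ \frac{V_\beta}{(1-\beta)L}.
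\]

\emph{Step 4: conclusion.} Splitting at $|z|=L^{-1/2}$ gives
\[
\nu(Y)\le\nu\big(|z|\le L^{-1/2}\big)+\frac{V_\beta}{(1-\beta)\sqrt L}.
\]
The right side depends on neither the mechanism nor $N$, and it tends to $\nu(\{0\})=1$ as $L\to\infty$. Per cluster, expected welfare is at most $\kappa\,\nu(Y)$ and the expected first best is $\kappa(V_\beta-C_\beta)$. We can therefore choose $\beta$ close to $1$, and then $L$ large, so that
\[
|V_\beta/C_\beta-\rho|\le\delta/2\qquad\text{and}\qquad\E\,\SW\le\big(\Gamma_k(\rho)+\delta/2\big)\,\E\,\OPT .
\]
Fix $\eta>0$. By the law of large numbers, for large $N$ the event that $|V/C-\rho|\le\delta$ and $\OPT\ge(1-\eta)\E\,\OPT$ has probability at least $1-\eta$. Individual rationality and the absence of a deficit give $\SW\ge0$ on every profile. So some profile in this event has
\[
\SW\le\frac{\E\,\SW}{1-\eta}\le\frac{\Gamma_k(\rho)+\delta/2}{(1-\eta)^2}\,\OPT .
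\]
Taking $\eta$ small completes the proof.
\end{proof}

\begin{remark}
The bound on $\E\,\SW$ uses the budget constraint only on average over the random market. It therefore also applies to a truthful, individually rational mechanism that knows this distribution and avoids a deficit only in expectation.
\end{remark}

Theorem~\ref{thm:upper} needs $D$ to be small compared with $\OPT$. Some condition of this kind is unavoidable.

\begin{proposition}[A Dominant Dataset]\label{prop:dominant}
Fix $\rho\in(1,\infty)$ and $\delta>0$. There is $\gamma>0$ such that, for every $N\ge2$, every truthful, individually rational mechanism with no deficit has $\SW\le\delta\,\OPT$ on some profile with additive valuations, benefit-cost ratio $\rho$ and $\OPT\ge\gamma N$.
\end{proposition}

\begin{proof}
Let each agent $j<N$ value only dataset $N$, at an independent value $v_j$ drawn as in Step 2, and let $V=\sum_jv_j$. These agents have zero costs, and agent $N$ has zero valuation.

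Suppose first that agent $N$ also has zero costs. By \citet{Myerson}, buyer $j$ pays on average at most $\max_pp\Pr(v_j\ge p)\le1/Z=\E v_j/L$. So agent $N$ is paid at most $\E V/L$ on average.

Now let her costs be $c_N(j)=v_j/\rho$, and let $x_j$ be the probability that she releases to $j$. By individual rationality she is paid at least $\sum_jx_jv_j/\rho$. By truthfulness she is paid at least as much when her costs are zero. On the profiles with positive costs, therefore, $\E\,\SW\le\E\sum_jx_jv_j\le\rho\,\E V/L$, while $\OPT=(1-1/\rho)V$. Taking $L$ large proves the claim, since $V\ge e^{-L}(N-1)$.
\end{proof}

\section{Extensions to Queries and Rival Goods}\label{sec:ext}

Suppose first that agents trade queries. Buyer $j$ chooses a bounded number of queries on each dataset and has a value in $[0,1]$ for the resulting vector. Answering $w$ queries of $j$ costs agent $i$ an arbitrary private amount $c_i(j,w)\ge0$, with $c_i(j,0)=0$, and costs add across recipients. This allows, for example, a privacy cost that grows like $\sqrt w$. Replace sets by query vectors, and let deleting a dataset mean making no queries on it. Give the null type cost $1$ for any positive number of queries. Theorem~\ref{thm:main} then holds with the same proof.

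Next consider a combinatorial double auction with $N$ traders. Each seller owns one indivisible item and has a private cost $c_i$ for giving it up. Buyers are distinct from sellers and have monotone valuations in $[0,1]$ over bundles, with value $0$ for the empty bundle. The intermediary may buy an item and discard it. Here $\SW$ and $\OPT$ denote gains from trade.

\begin{theorem}\label{thm:rival}
For every $\eps\in(0,1/20]$, this market has a prior-free, truthful, individually rational and budget-balanced mechanism with the following guarantee. For every $k$, on every profile with $\OPT>0$ and complementarity at most $k$,
\[
\SW\ge\big(\Gamma_k(\rho)-20\eps\big)\OPT-2\ell/\eps .
\]
The fraction $\Gamma_k(\rho)$ is optimal in the sense of Theorem~\ref{thm:lower}.
\end{theorem}

\begin{proof}
Let $K_j(S)=\sum_{i\in S}c_i+\phi\,\mathbf 1\{S\ne\emptyset\}$. Let $W(\alpha,Q)$ be the maximum of $\sum_j[U_j(S_j)-\alpha K_j(S_j)]$ over disjoint bundles $S_j\subseteq Q$, and define $B$ in the same way without the fee. Seller $i$ is paid $c_i$ if her item is sold, plus $(W(\alpha,Q)-W(\alpha,Q\setminus\{i\}))/\alpha$. Buyer $j$ pays $P_j=U_j(S_j)-(W-W^{-j})$. This is a weighted VCG rule, so it is truthful and individually rational.

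Cancelling the bundle of buyer $j$ shows that $W^{-j}\ge W-U_j(S_j)+\alpha K_j(S_j)$, so $P_j\ge\alpha K_j(S_j)$. The proof of Theorem~\ref{thm:main} needs only this inequality, in place of the equality. The proof of Lemma~\ref{lem:budget} is unchanged.

Removing any one trader lowers $W$ and $B$ by at most $1$, because it suffices to cancel one buyer's bundle. We may therefore define $\pi$ with $\Delta=1$, and the bounds $\lambda\pi\le\pi^{-i}\le\pi/\lambda$ follow at once. Run thinned-VCG, discarding items that are released but not delivered. The proof of Theorem~\ref{thm:main} gives \eqref{eq:main} with error $2\ell/\eps$. The lower bound on $B$ in Theorem~\ref{thm:upper} uses only subsets of the first-best bundles, which are disjoint, so it still holds. This proves the guarantee.

In the proof of Theorem~\ref{thm:lower}, each seller's good is wanted by just one buyer. That proof therefore applies to rival items as well.
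\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined the worst-case welfare that truthful, individually rational and budget-balanced mechanisms can guarantee in large data sharing markets with bounded values and additive costs. The answer depends on the benefit-cost ratio and the degree of complementarity, and one prior-free mechanism approaches it for all values of both. The markup finances the sellers' information rents. Distortion serves only to let the intermediary choose that markup from the reports without affecting incentives.

Several questions remain open. Our mechanism is truthful in expectation, and we do not know whether a deterministic mechanism, or one that never withholds data, can match it. We have not addressed its running time. Its guarantee is optimal in the worst case, and other mechanisms can do better on particular markets, such as those with many identical datasets. Finally, a privacy cost that is paid once, however many agents receive the data, falls outside our analysis.

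\end{document}
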